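# When Do Iterative Algorithms Find Approximate Equilibria in High Dimension?

Claude

*Autonomous unpublished manuscript*

*A dichotomy for stationary isotropic Gaussian vector fields*

## Abstract

We determine the order of the number of evaluations needed to find an approximate zero of the random vector field $\mathbf F(x)=-\mu x+\nabla\mathbf f(x)+\mathbf w(x)$ on $\mathbb R^d$, at a fixed small accuracy as $d\to\infty$. Here $\mu>0$, and $\mathbf f$ and the components of $\mathbf w$ are independent, sufficiently smooth, stationary isotropic Gaussian random functions. If $\mathbf w=0$, or if the disorder does not exceed the May–Wigner threshold, this number is bounded in $d$. In all other cases it is $\Theta(d)$, however small $\mathbf w$ is. The lower bound holds for every adaptive algorithm, even with Jacobian–vector products. If vector–Jacobian products (backpropagation) are available, a bounded number of queries suffices for all parameter values. For $\mathbf f=0$ we also compute the smallest residual attainable with $o(d)$ evaluations.

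## 1 Introduction

Many iterations used in practice do not minimize anything. Simultaneous gradient steps in a game, temporal difference learning and fixed point iterations all follow a vector field $F:\mathbb R^d\to\mathbb R^d$ that need not be a gradient. They stop at an *$\epsilon$-equilibrium*, a point with $\|F(x)\|\le\epsilon$.

For gradients, Benning and Döring (2026) showed that high dimension makes the run of an algorithm predictable. On an isotropic Gaussian random function, the gradient norms along a gradient span algorithm converge to a deterministic sequence as $d\to\infty$. This limit describes the halting time only if the sequence eventually falls below $\epsilon$. For a gradient, the descent lemma is the usual reason why it does. Without a cost function, it is unclear whether *any* algorithm halts in a dimension-free number of steps. In the worst case, approximate fixed points require exponentially many evaluations (Hirsch et al., 1989; Rubinstein, 2016).

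We settle this question for a linear restoring force $-\mu x$, perturbed by a Gaussian gradient field and by a field with independent Gaussian components. Both perturbations are smooth, stationary and isotropic. Let $\sigma$ be the strength of the random part of the Jacobian. Informally, at a fixed small accuracy:

> **A dimension-free number of evaluations suffices if and only if the field is a gradient or $\sigma\le\mu$. Otherwise order $d$ evaluations are necessary and sufficient. With backpropagation, a dimension-free number of queries always suffices.**

The lower bound needs no span condition, no continuity of the algorithm and no limit on computation. It covers extragradient methods, Anderson acceleration, Newton–Krylov methods based on GMRES, and preconditioners such as Adam. The upper bound is an explicit algorithm.

**Related work.** Our starting point is the proof of Benning and Döring (2026), which splits each new gradient into a part inside the visited span and a part orthogonal to it. Proposition 7 carries this idea to non-gradient fields, arbitrary algorithms and a number of steps proportional to $d$.

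The model is a variant of the nonlinear **May–Wigner model** (May, 1972; Fyodorov and Khoruzhenko, 2016). There the non-gradient part is exactly divergence-free, whereas ours has independent components. In that model the mean number of equilibria passes from one to exponentially many at $\sigma=\mu$. For nearly gradient fields even the mean number of stable equilibria is exponential (Ben Arous et al., 2021); see Lacroix-A-Chez-Toine et al. (2026) for typical counts. These works count equilibria and do not address the cost of finding one. Cugliandolo et al. (1997) argued that weak non-gradient forces prevent the relaxation of a related spherical dynamics. Our lower bound is a statement of this kind for all algorithms based on evaluations. For linear fields, Chen et al. (2025) analyze GMRES on shifted Ginibre matrices.

Our algorithm borrows from the theory of **spin glasses**. Its first phase is an iteration in the style of Bolthausen (2014). Its second phase takes small orthogonal steps as in Subag (2021). Montanari and Subag (2023) combine two such phases to solve independent random polynomial equations on a sphere. We add Gaussian smoothing, which handles stationary fields, and we control a drift in the spectrum of the Jacobian caused by the gradient part.

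Hardness results in that area concern Lipschitz or low-degree algorithms (Huang and Sellke, 2021, 2025; Montanari and Subag, 2026). Our obstruction is different. It concerns the information contained in the queries, and it disappears once the Jacobian can be transposed.

**Organisation of the article.** Section 2 introduces the algorithms and fields and states the results. Section 3 interprets the threshold. Section 4 contains a sketch followed by the full proofs, and Section 5 lists open questions. Two concentration estimates are proved in the appendices.

## 2 Setting and main results

### 2.1 The class of algorithms

**Definition 1 (Query algorithm).** A *forward query* to $F$ returns either an evaluation $F(y)$ or a product $DF(y)v$. An *adjoint query* returns $DF(y)^Tv$. An algorithm chooses each query, and finally an output $X\in\mathbb R^d$, as a measurable function of the earlier answers and of an independent random seed. Answers are exact. The algorithm may depend on $d$ and on the law of the field.

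| Method | Forward queries only? |
|---|:---:|
| fixed point iteration, momentum, extragradient, optimistic methods | ✓ |
| Anderson acceleration, Broyden, Newton–GMRES | ✓ |
| Adam or Shampoo applied to $F$ | ✓ |
| gradient descent on $\lVert F\rVert^2$ | ✗ |
| consensus optimization (Mescheder et al., 2017), symplectic gradient adjustment (Balduzzi et al., 2018) | ✗ |

### 2.2 The class of random vector fields

Random functions are written in bold. Let $\nu_f,\nu_w$ be finite measures on $(0,\infty)$ with finite eighth moments, not both zero. They define the Schoenberg kernels
$$C_f(u)=\int e^{-\lambda u}\nu_f(d\lambda),\qquad C_w(u)=\int e^{-\lambda u}\nu_w(d\lambda).$$

**Definition 2 (Gaussian vector field).** Let $\mathbf f,\mathbf w_1,\dots,\mathbf w_d$ be independent centered Gaussian random functions on $\mathbb R^d$. The covariance of $\mathbf f$ is $\frac1dC_f(\|x-y\|^2/2)$, and that of each $\mathbf w_i$ is $\frac1dC_w(\|x-y\|^2/2)$. For $\mu>0$ set
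$$\mathbf V=\nabla\mathbf f+\mathbf w,\qquad \mathbf F(x)=-\mu x+\mathbf V(x).$$

With $K=C_w-C_f'$ and $u=\|x-y\|^2/2$, we have
$$d\,\mathsf{Cov}(\mathbf V(x),\mathbf V(y))=K(u)I-C_f''(u)(x-y)(x-y)^T.\tag{1}$$
In particular $\|\mathbf F(0)\|^2\to K(0)>0$. For $s\ge0$ define
$$\sigma_s^2=-K'(s),\qquad\kappa_s=C_f''(s)\le\sigma_s^2,\qquad\sigma=\sigma_0,\qquad\tau=\kappa_0/\sigma^2\in[0,1].$$
Off-diagonal entries of $D\mathbf V$ have variance $\sigma^2/d$, and transposed entries have correlation $\tau$. Thus $\tau=1$ means $\mathbf w=0$, and $\tau=0$ means $\mathbf f=0$. By Lemma 6 below and Brouwer's theorem, an exact equilibrium exists with probability tending to one.

### 2.3 Main result: a dichotomy

**Theorem 3 (Dichotomy).** Let $\mathbf F$ be as in Definition 2, with $\mu,\nu_f,\nu_w$ fixed.

**(a)** Suppose $\sigma\le\mu$ or $\tau=1$. For every $\epsilon>0$ there is an algorithm, using a number of evaluations independent of $d$, with $\mathsf P(\|\mathbf F(X)\|\le\epsilon)\to1$.

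**(b)** Suppose $\sigma>\mu$ and $\tau<1$. There are $\epsilon_0,c>0$ such that, for all large $d$, every algorithm with at most $cd$ forward queries satisfies
$$\mathsf P(\|\mathbf F(X)\|\le\epsilon_0)\le e^{-cd}.$$

**(c)** For all parameter values and every $\epsilon>0$ there is an algorithm with $\mathsf P(\|\mathbf F(X)\|\le\epsilon)\to1$ that uses $O_\epsilon(1)$ evaluations and adjoint queries and $O_\epsilon(d)$ real arithmetic operations. The same guarantee is attained with $O_\epsilon(d)$ evaluations and no adjoint queries.

**Corollary 4 (Evaluation complexity).** Let $n_d(\epsilon)$ be the least number of evaluations with which an $\epsilon$-equilibrium can be found with probability at least $1/2$. For every sufficiently small fixed $\epsilon>0$,
$$n_d(\epsilon)=\begin{cases}O(1)&\text{if }\sigma\le\mu\text{ or }\tau=1,\\ \Theta(d)&\text{otherwise.}\end{cases}$$

Without a gradient part, we can say exactly where forward algorithms stall.

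**Theorem 5 (Optimal residual).** Let $\mathbf F$ be as in Definition 2 with $\mathbf f=0$, and put
$$\epsilon_*^2=\int_0^\infty(\sigma_s-\mu)_+^2\,ds.$$
Fix $\epsilon>0$. There is $c>0$ such that, for large $d$, every algorithm with at most $cd$ forward queries has $\|\mathbf F(X)\|\ge\epsilon_*-\epsilon$ with probability at least $1-e^{-cd}$. Conversely, a number of evaluations independent of $d$ achieves $\|\mathbf F(X)\|\le\epsilon_*+\epsilon$ with probability tending to one.

For the squared exponential kernel $C_w(u)=e^{-u}$ and $\mu<1$, this gives $\epsilon_*^2=1-4\mu+3\mu^2+2\mu^2\log(1/\mu)$. At $\mu=1/2$, the residual starts at $1$ and cannot be pushed below about $0.31$ with $o(d)$ forward queries.

## 3 Discussion of the threshold

This section is heuristic. The Jacobian is a multiple of the identity plus a random matrix whose spectrum fills an ellipse with semi-axes $(1\pm\tau)\sigma$. One might hope to reach two kinds of equilibria.

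If zero lies outside the spectrum, the equilibrium is isolated. An algorithm can steer towards such a point only when it is the unique equilibrium, which is the case $\sigma<\mu$.

If zero lies in the spectrum, the Jacobian $J$ has many nearly null directions, and one can move along them without changing the residual much. A polynomial in $J^TJ$ finds these directions. A polynomial in $J$ does not, since by the maximum principle it cannot peak inside an ellipse. The exception is $\tau=1$, where the ellipse is a segment. This explains both the special role of gradients and the power of adjoint queries.

## 4 Proof of the main results

### 4.1 Sketch

For the lower bound, we express the value at any evaluated point $x$ as $\mathbf V(x)\approx a+D_\parallel x$, where $\|a\|^2\approx K(0)$. The order in which queries are made forces $D_\parallel$ to be nilpotent up to a rank-one term. If $x$ is an approximate equilibrium, then $x$ and $a$ yield an approximate fixed vector of a nilpotent operator that is a strict contraction up to rank two. Harnack's inequality excludes this, with a constant independent of the number of queries.

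For the upper bound, we smooth the field until its Jacobian strength equals $\mu$ and solve the smoothed problem by a momentum method. We then remove the smoothing gradually, while walking along nearly null directions of the Jacobian.

### 4.2 Preliminaries

Constants $c,C$ and those in $O(\cdot)$ never depend on $d$ or on the algorithm. We write $o(1)$ for convergence to zero in probability as $d\to\infty$, with all other parameters fixed. Put $\boldsymbol\ell=\Delta\mathbf f/d$.

**Lemma 6 (Regularity).** With probability at least $1-Ce^{-d}$,
$$\|D^j\mathbf f(x)\|+\|D^j\mathbf w(x)\|\le C\sqrt{\log(2+\|x\|)}\qquad\text{for all }x\in\mathbb R^d,\ 0\le j\le6.$$
The norms are operator norms of multilinear maps.

The proof is in Appendix A. We call this the *regular event*.

We use the standard conditioning principle for adaptive linear observations of a Gaussian measure (Traub et al., 1988; see also Benning and Szymanski, 2026). *Given the first $k$ answers, the field has the conditional Gaussian law it would have if the realized queries had been fixed in advance.*

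Let $\varphi:\mathbb R^d\to\ell^2$ satisfy $\langle\varphi(x),\varphi(y)\rangle=e^{-\|x-y\|^2/2}$. Set
$$\mathcal H=L^2(\lambda\nu_f(d\lambda);\ell^2)\oplus L^2(\nu_w;\ell^2),$$
and let $\Phi(x)\in\mathcal H$ be the function $\lambda\mapsto\varphi(\sqrt\lambda x)$ in both summands. Let $\Pi$ be the projection onto the first summand and $\Lambda$ multiplication by $\lambda$. With $u=\|x-y\|^2/2$,
$$\begin{gathered}\langle\Phi(x),\Phi(y)\rangle=K(u),\qquad\langle\Lambda\Phi(x),\Phi(y)\rangle=-K'(u),\qquad\langle\Lambda\Pi\Phi(x),\Phi(y)\rangle=C_f''(u),\\ D\Phi(x)^T\Pi\Phi(y)=-C_f''(u)(x-y).\end{gathered}\tag{2}$$
At a single point,
$$D\Phi^T\Phi=D\Phi^T\Pi\Phi=0,\qquad D\Phi^TD\Phi=\sigma^2I,\qquad D\Phi^T\Pi D\Phi=\tau\sigma^2I.\tag{3}$$
Differentiating the Gaussian kernel also gives, for $T\in\{I,\Pi\}$,
$$\big\langle T\big(D\Phi(x)v+\langle x,v\rangle\Lambda\Phi(x)\big),\Phi(y)\big\rangle=\langle v,y\rangle\,\langle T\Lambda\Phi(x),\Phi(y)\rangle.\tag{4}$$
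Finally, whenever $v'\perp y$, formula (1) reads
$$d\,\mathsf{Cov}\big(\langle\mathbf V(x),v\rangle,\langle\mathbf V(y),v'\rangle\big)=\langle\Phi(x),\Phi(y)\rangle\langle v,v'\rangle+\langle\Pi D\Phi(x)v,\Phi(y)\rangle\langle x,v'\rangle.\tag{5}$$

### 4.3 What a forward algorithm sees

Fix an algorithm with $n\le d/2$ forward queries and condition on its seed. Its $k$-th answer is equivalent to $Y_k=\mathbf V(y_k)$ or $Y_k=D\mathbf V(y_k)v_k$. Accordingly, put $\psi_k=\Phi(y_k)$ or $\psi_k=D\Phi(y_k)v_k$. For an evaluation set $v_k=0$.

Choose orthonormal vectors $e_1,\dots,e_{2n}$ such that $e_{2k-1},e_{2k}$ depend only on the first $k-1$ answers and
$$E_k:=\operatorname{span}(e_1,\dots,e_{2k})\ni y_k,v_k.$$
Let $E_0=\{0\}$, and let $P_k$ be the projection onto $E_k$.

Apply Gram–Schmidt to the $\psi_k$ to obtain $\phi_k=\sum_{j\le k}c_{kj}\psi_j$. If $\psi_k$ lies in the span of its predecessors, set all $c_{kj}=0$. Define
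$$z_k=P_k^\perp\sum_{j\le k}c_{kj}Y_j,\qquad U=\sum_{k\le n}z_k\langle\phi_k,\cdot\rangle:\ \mathcal H\to\mathbb R^d.$$
Let $\Pi_n$ be the projection onto the span of $\psi_1,\dots,\psi_n$.

**Proposition 7 (Representation).** For $R,\delta>0$ there is $c>0$ such that, for large $d$ and $n\le cd$, the following holds with probability at least $1-e^{-cd}$. First,
$$\|U^TU-\Pi_n\|\le\delta.\tag{6}$$
Second, at every evaluated point $x$ with $\|x\|\le R$,
$$\big\|\mathbf V(x)-U\Phi(x)-D\Phi(x)^T\Pi U^Tx\big\|\le\delta,\qquad\big|\boldsymbol\ell(x)+\langle U^Tx,\Lambda\Pi\Phi(x)\rangle\big|\le\delta.\tag{7}$$
The constants depend on $\nu_f,\nu_w$ only through an upper bound on their moments of order $0$ to $8$.

*Proof.* **Step 1: tangential and normal innovations.** Suppose first that the queries are deterministic. Let $\mathcal K_k$ be the Gaussian space spanned by the coordinates of $Y_1,\dots,Y_k$. For $j\le k$, call $\langle Y_j,v\rangle$ *tangential* if $v\in E_k$ and *normal* if $v\perp E_k$.

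By (5) and its derivatives along $E_k$, tangential and normal variables are uncorrelated, and
$$d\,\mathsf{Cov}(\langle Y_i,v\rangle,\langle Y_j,v'\rangle)=\langle\psi_i,\psi_j\rangle\langle v,v'\rangle\qquad(v,v'\perp E_k).\tag{8}$$
Split both $\mathcal K_k$ and $\mathcal K_{k-1}$ into tangential and normal parts with respect to $E_k$. This gives
$$\mathcal K_k\ominus\mathcal K_{k-1}=\mathcal A_k\oplus\mathcal B_k,$$
where $\mathcal A_k$ consists of tangential variables and $\mathcal B_k$ is spanned by the coordinates of $z_k$. By (5), the projection of $\langle\mathbf V(x),v\rangle$ onto $\bigoplus_k\mathcal B_k$ is $\langle\widehat V(x),v\rangle$, where
$$\widehat V(x)=U\Phi(x)+D\Phi(x)^T\Pi U^Tx.$$

**Step 2: proof of (6).** Return to adaptive queries. If $\phi_k\ne0$, then given the past, $z_k\sim\mathcal N(0,P_k^\perp/d)$. If $\phi_k=0$, replace $z_k$ in this step by a fresh vector with that law, which leaves $U$ unchanged.

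Take independent $\mathcal N(0,1/d)$ variables $\gamma_{ik}$. The vectors $z_k+\sum_{i\le2k}\gamma_{ik}e_i$ are then iid $\mathcal N(0,I/d)$. With probability at least $1-3e^{-dt^2/2}$, the matrix with these columns has all singular values within $\sqrt{n/d}+t$ of one, and the matrix $(\gamma_{ik}1_{i\le2k})$ has norm at most $3\sqrt{n/d}+t$. This proves (6).

**Step 3: the remainder is a martingale.** Fix deterministic $\xi,\upsilon\in\mathbb R^{2n}$ with $\|\upsilon\|=1$. Put $x=\sum\xi_ie_i$ and $v=\sum\upsilon_ie_i$. Step 1 and the conditioning principle give
$$\langle\mathbf V(x)-\widehat V(x),v\rangle=M_1+\dots+M_{n+1}.$$
Here $M_k$ is the projection onto $\mathcal A_k$ for $k\le n$, and $M_{n+1}$ is the deviation from the conditional mean given all answers. The projections are computed for the realized queries.

The vectors $x,v$ depend on later queries. However, by (1), the covariances of $\langle\mathbf V(x),v\rangle$ with tangential variables at time $k$ involve $x,v$ only through
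$$P_kx,\qquad P_kv,\qquad\|x\|^2=\|\xi\|^2,\qquad\langle x,v\rangle=\langle\xi,\upsilon\rangle.$$
These are known after $k-1$ answers. Hence $M_k$ is a function of the first $k$ answers and, given the first $k-1$, is centered Gaussian with a previsible variance. The term $M_{n+1}$ is centered Gaussian given all $n$ answers.

By Bessel's inequality, the conditional variances sum to at most $K(0)/d$ on every path. The exponential martingale therefore gives
$$\mathsf P\big(|\langle\mathbf V(x)-\widehat V(x),v\rangle|>t\big)\le2e^{-dt^2/(2K(0))}.$$

On the regular event and (6), the map $\mathbf V-\widehat V$ is $C_R$-Lipschitz on the ball of radius $R$. Take a union bound over nets for $\xi$ and $\upsilon$, of total size $C_{R,\delta}^{\,n}$. For small $c$ and $n\le cd$, this gives, outside an exponentially small event,
$$\|P_n(\mathbf V-\widehat V)(x)\|\le\delta\qquad\text{for all }x\in E_n,\ \|x\|\le R.$$

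If $x$ was evaluated, then (8) gives $P_n^\perp\mathbf V(x)=P_n^\perp U\Phi(x)$ almost surely. By (2), the second term of $\widehat V(x)$ lies in $E_n$. The first bound in (7) follows.

**Step 4: the Laplacian.** For $v'\perp y$,
$$d\,\mathsf{Cov}(\mathbf f(x),\langle\mathbf V(y),v'\rangle)=\langle\Pi\Phi(x),\Phi(y)\rangle\langle x,v'\rangle.$$
So the projection of $\boldsymbol\ell(x)$ onto $\bigoplus_k\mathcal B_k$ is
$$\tfrac1d\Delta_x\langle x,U\Pi\Phi(x)\rangle=\tfrac2d\operatorname{tr}(U\Pi D\Phi(x))+\langle U^Tx,\Pi\Delta\Phi(x)/d\rangle.$$
The first term is $O(n/d)$ because $U$ has rank at most $n$. For the second, differentiating the Gaussian kernel gives $\|\Delta\Phi/d+\Lambda\Phi\|^2=2\|\Lambda\Phi\|^2/d$. Since $\mathsf{Var}\,\boldsymbol\ell(x)=O(1/d)$, the martingale and net argument of Step 3 applies to $\boldsymbol\ell$ and finishes the proof. ∎

### 4.4 The lower bounds

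Nilpotent matrices can have very large resolvents. The next lemma shows that a perturbation of bounded rank cannot cause this, whatever the size of the matrix.

**Lemma 8.** Let $N=A+B$ be a nilpotent operator on a finite-dimensional Hilbert space. Suppose $\|A\|\le\theta<1$, $\operatorname{rank}B\le2$ and $\|B\|\le M$. Then $\|(I-N)^{-1}\|\le C(\theta,M)$.

*Proof.* Complexify and put $r=2/(1+\theta)>1$. For $|\zeta|<r$, the operator $T(\zeta)=\zeta(I-\zeta A)^{-1}B$ has rank at most two and norm at most $M'=rM/(1-r\theta)$. Since $N$ is nilpotent, the holomorphic function
$$g(\zeta)=\det(I-T(\zeta))=\frac{\det(I-\zeta N)}{\det(I-\zeta A)}=\frac1{\det(I-\zeta A)}$$
has no zeros. Moreover $g(0)=1$ and $|g|\le(1+M')^2$. Harnack's inequality for the nonnegative harmonic function $\log((1+M')^2/|g|)$ yields
$$|g(1)|\ge(1+M')^{-4/(r-1)}.$$

The operator $I-T(1)$ is the identity on the orthogonal complement of an invariant subspace of dimension at most four. Its smallest singular value is therefore at least $\min\{1,|g(1)|/(1+M')^3\}$. Conclude from $I-N=(I-A)(I-T(1))$. ∎

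*Proof of Theorem 3(b).* Divide the field by $\sigma$, so that $\sigma=1>\mu$. Append the output $x$ as a final evaluation. By Lemma 6 there is $R$ such that, on the regular event, $\|\mathbf F(x)\|\le1$ implies $\|x\|\le R$.

Work on this event and that of Proposition 7. We show that $\|\mathbf F(x)\|\le\delta$ is impossible for small $\delta$. All implied constants below are independent of $\delta$.

**Step 1: two nilpotent operators.** With all features taken at $x$, define
$$a=U\Phi,\qquad D=D\Phi^TU^T,\qquad D_\parallel=D\Phi^T\Pi U^T,$$
$$N=D+x\,(U\Lambda\Phi)^T,\qquad N_\parallel=D_\parallel+x\,(U\Lambda\Pi\Phi)^T.$$
By (3) and (6), $\|D\|\le1+\delta$ and $\|D_\parallel\|\le\sqrt\tau(1+\delta)$. The rank-one terms have norm $O(1)$.

Let $v\perp E_k$. By (4), the vector $T(D\Phi\,v+\langle x,v\rangle\Lambda\Phi)$ is orthogonal to $\Phi(y)$ for all $y\in E_k$, and hence to $\phi_1,\dots,\phi_k$. Its image under $U$ lies in the span of $z_{k+1},\dots,z_n$. Thus $N^T$ and $N_\parallel^T$ map $E_k^\perp$ into $E_{k+1}^\perp$ for $k<n$, and they vanish on $E_n^\perp$. *Every product of $n+1$ factors from $\{N,N_\parallel\}$ is zero.*

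**Step 2: the equilibrium relations.** Since $x$ was evaluated, (6) gives $U^Ta=\Phi+O(\delta)$. By (2) and (3),
$$\|a\|^2=K(0)+O(\delta),\qquad D_\parallel a=O(\delta),\qquad Na=x+O(\delta),\qquad N_\parallel a=\tau x+O(\delta).\tag{9}$$
If $\|\mathbf F(x)\|\le\delta$, then (7) gives
$$\mu x=a+D_\parallel x+O(\delta),\qquad\text{hence}\qquad N_\parallel x=\eta x-a+O(\delta),\tag{10}$$
where $\eta=\mu+\langle U\Lambda\Pi\Phi,x\rangle=O(1)$. We will deduce $a=O(\delta)$, contradicting the first relation in (9).

Assume for now that $0<\tau<1$. Put $\gamma=\sqrt\tau$, and fix $\eta_0$ with
$$2\sqrt\tau<\eta_0<\tau^{1/4}+\tau^{3/4}.$$

**Step 3: the case $|\eta|\le\eta_0$.** Put $\beta=\eta/(\gamma+\tau)$ and $b=1-\gamma\beta^2$. By the choice of $\eta_0$, the number $b$ is bounded away from zero. On $\mathbb R^d\times\mathbb R^d$ define the Hilbert norm
$$\|(p,q)\|_*^2=\gamma\|q-\beta p\|^2+b\|p\|^2=\|p-\gamma\beta q\|^2+\gamma b\|q\|^2.$$
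It is uniformly equivalent to the Euclidean norm. Consider
$$\mathcal N(p,q)=\big(\gamma\beta Np-N_\parallel(q-\beta p),\ Np\big).$$
This operator is nilpotent by Step 1. By (9) and (10), $\mathcal N(a,x)=(a,x)+O(\delta)$.

Let $\mathcal D$ be defined by the same formula with $D,D_\parallel$ in place of $N,N_\parallel$. Then $\mathcal N-\mathcal D$ has rank at most two and norm $O(1)$. Use the second expression for the norm on the output and the first on the input. Since $\tau=\gamma^2$,
$$\|\mathcal D(p,q)\|_*^2=\|D_\parallel(q-\beta p)\|^2+\gamma b\|Dp\|^2\le(1+\delta)^2\gamma\,\|(p,q)\|_*^2.$$
As $\gamma<1$, Lemma 8 gives $(a,x)=O(\delta)$.

**Step 4: the case $|\eta|>\eta_0$.** The equation $z^2-\eta z+\tau=0$ has a real root with $|z|\ge\eta_0/2>\sqrt\tau$. By (9) and (10),
$$N_\parallel(zx-a)=z(zx-a)+O(\delta).$$
Lemma 8 applied to $N_\parallel/z$ gives $a=zx+O(\delta)$. Hence $zD_\parallel x=D_\parallel a+O(\delta)=O(\delta)$, and (10) becomes
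$$a=\mu x+O(\delta).\tag{11}$$
If $\tau=0$, then $D_\parallel=0$, so (11) holds in that case too.

By (9) and (11), $\mu Nx=x+O(\delta)$. Since $\mu<1$, Lemma 8 applies to $\mu N$. It gives $x=O(\delta)$, and then $a=O(\delta)$. ∎

*Proof of the lower bound in Theorem 5.* Append the output $x$ as an evaluation. By Lemma 6 we may again assume $\|x\|\le R$. Here $\Pi=0$, so with $a=U\Phi(x)$, Proposition 7 gives
$$\|\mathbf F(x)\|^2=\mu^2\|x\|^2-2\mu\langle x,a\rangle+K(0)+O(\delta).\tag{12}$$
Put
$$t_k=\frac1{1+\delta}\sum_{j\ge k}\langle x,z_j\rangle^2,\qquad A_k=\sum_{j\le k}\langle\phi_j,\Phi(x)\rangle^2,\qquad r_k=\|P_k^\perp x\|^2.$$
Since $z_j\perp E_k$ for $j\ge k$, (6) gives $t_k\le r_k$. The vectors $\Phi(x)$ and $e^{-\Lambda r_k/2}\Phi(P_kx)$ have the same inner product with every $\Phi(y)$, $y\in E_k$. Bessel's inequality therefore gives $A_k\le K(r_k)\le K(t_k)$.

Let $\omega(t)=\max(\sigma_t,\mu)$, a nonincreasing function. We have $\langle x,a\rangle=\sum_k\langle x,z_k\rangle\langle\phi_k,\Phi(x)\rangle$. The weighted AM–GM inequality yields
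$$\begin{aligned}\frac{2\langle x,a\rangle}{\sqrt{1+\delta}}&\le\sum_k\omega(t_k)(t_k-t_{k+1})+\sum_k\frac{A_k-A_{k-1}}{\omega(t_k)}\\&\le\int_0^{\|x\|^2}\omega(t)\,dt+\int_0^{K(0)}\frac{dA}{\omega(K^{-1}(A))}\\&\le\mu\|x\|^2+\int_0^\infty\Big[(\sigma_t-\mu)_++\frac{\sigma_t^2}{\omega(t)}\Big]dt.\end{aligned}$$
Insert this and $K(0)=\int_0^\infty\sigma_t^2\,dt$ into (12). The resulting integrand is
$$\sigma_t^2-\mu(\sigma_t-\mu)_+-\mu\sigma_t^2/\omega(t)=(\sigma_t-\mu)_+^2.$$
Thus $\|\mathbf F(x)\|^2\ge\epsilon_*^2-O(\delta)$. ∎

### 4.5 The upper bounds

For any of our random functions $\mathbf G$, define its smoothing by
$$\mathbf G_s(x)=\mathsf E_g\,\mathbf G(x+\sqrt s\,g),\qquad g\sim\mathcal N(0,I/d).$$
Then $\partial_s\mathbf G_s=\Delta\mathbf G_s/(2d)$. On the regular event, the derivative bounds of Lemma 6 pass to the smoothed functions, uniformly for bounded $x$ and $s$.

Smoothing both arguments turns the kernel $e^{-\lambda u}$ into
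$$(1+2\lambda s/d)^{-d/2}\exp\Big(-\frac{\lambda u}{1+2\lambda s/d}\Big).$$
So $\mathbf F_s$ is again of the form in Definition 2. Its measures depend on $d$, but their moments are bounded by the original ones. Its kernels and their first four derivatives converge locally uniformly to those of $C_f(s+\cdot)$ and $C_w(s+\cdot)$. In particular, its Jacobian strength converges to $\sigma_s$.

We first allow exact queries to $\mathbf F_s$, and remove this assumption at the end. Let $s_0=0$ if $\sigma\le\mu$. Otherwise define $s_0>0$ by $\sigma_{s_0}=\mu$, which is possible because $\sigma_s\downarrow0$.

#### Phase one: momentum on the smoothed field

**Lemma 9.** Let $s=s_0$, $u_1=K(s)/(2\mu^2)$ and $u_{k+1}=(K(s)-K(s+u_k))/\mu^2$. Define $x_0=0$, $x_1=\mathbf F_s(0)/\mu$ and
$$x_{k+1}=x_k+\frac1\mu\mathbf F_s(x_k)+\frac{C_f''(s+u_k)}{\mu^2}(x_k-x_{k-1}).$$
Then $u_k\downarrow0$, and for each fixed $k\ge1$,
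$$\|x_k\|^2=\frac{K(s)}{\mu^2}+o(1),\qquad\|\mathbf F_s(x_k)\|\le2\mu\sqrt{2u_k}+o(1),\qquad\boldsymbol\ell_s(x_k)=-\frac{C_f''(s+u_k)}\mu+o(1).$$

*Proof.* By strict convexity, $K(s)-K(s+u)<\sigma_s^2u\le\mu^2u$ for $u>0$. Hence $u_k\downarrow0$.

Apply Proposition 7 to $\mathbf F_s$ and a fixed number of iterations. We claim that
$$x_k=U\Phi(x_{k-1})/\mu+o(1),\qquad\tfrac12\|x_k-x_{k-1}\|^2=u_k+o(1).$$
For $k=1$ this follows from (6) and (7). Assume it for $k$. Then (6) gives the stated norm of $x_k$, and also $U^Tx_k=\Phi(x_{k-1})/\mu+o(1)$. By (2) and (7) we obtain the stated value of $\boldsymbol\ell_s(x_k)$, and
$$\mathbf V_s(x_k)=U\Phi(x_k)-\frac{C_f''(s+u_k)}\mu(x_k-x_{k-1})+o(1).$$
The momentum term cancels the second summand, so $x_{k+1}=U\Phi(x_k)/\mu+o(1)$. By (6),
$$\tfrac12\|x_{k+1}-x_k\|^2=\frac{\|\Phi(x_k)-\Phi(x_{k-1})\|^2}{2\mu^2}+o(1)=u_{k+1}+o(1).$$
This proves the claim. The residual bound follows from the recursion, whose momentum coefficient is at most one. ∎

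If $\sigma\le\mu$, Lemma 9 already proves all the upper bounds. Assume from now on that $\sigma>\mu$.

#### Phase two: removing the smoothing

Write $A^\circ=A-\frac1d(\operatorname{tr}A)I$, and decompose
$$D\mathbf F_s=\mathbf m_sI+\mathbf X_s,\qquad\mathbf m_s=\boldsymbol\ell_s-\mu,\qquad\mathbf X_s=(\nabla^2\mathbf f_s)^\circ+D\mathbf w_s.$$
At a fixed point, the symmetric and antisymmetric parts of $\mathbf X_s$ are independent Gaussian Wigner matrices, up to a negligible multiple of $I$. We use two published facts.

1. By asymptotic freeness (Anderson et al., 2010, Section 5.4), $\mathbf X_s(x)$ converges in $*$-moments, in probability, to $\mathfrak X_s=S_1+iS_2$. Here $S_1,S_2$ are free semicircular elements of variances $(\sigma_s^2\pm\kappa_s)/2$, in a von Neumann algebra with faithful tracial state $\mathfrak t$.
2. The Brown measure of $\mathfrak X_s$ is uniform on the ellipse with semi-axes $\sigma_s\pm\kappa_s/\sigma_s$ (Biane and Lehner, 2001). If $\kappa_s=\sigma_s^2$, it is the semicircle law.

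In particular, the spectrum of $\mathfrak X_s$ contains the interval $[-\mathfrak e_s,\mathfrak e_s]$, where $\mathfrak e_s=\sigma_s+\kappa_s/\sigma_s$. Put $\alpha_s=-\kappa_s'/(\sigma_s^2+\kappa_s)\ge0$. Since $\kappa_s\le\sigma_s^2$ and $\sigma_s^2$ decreases,
$$-\frac{d}{ds}\log\mathfrak e_s=\alpha_s-(\sigma_s^2)'\Big(\frac1{\sigma_s^2+\kappa_s}-\frac1{2\sigma_s^2}\Big)\ge\alpha_s.\tag{13}$$

The iterates depend on the field, so we need the first fact uniformly in $x$.

**Lemma 10 (Uniform statistics).** Fix $s,R,M$ and a real polynomial $q$ in two noncommuting variables. Let $Q=q(J,J^T)$ with $J=mI+\mathbf X_s(x)$. Uniformly over $\|x\|\le R$ and $|m|\le M$,
$$\tfrac1d\operatorname{tr}Q=\mathfrak t\big(q(m+\mathfrak X_s,m+\mathfrak X_s^*)\big)+o(1).\tag{14}$$
If $Q$ is always symmetric, then also, uniformly,
$$\Big\|\frac1d\sum_{i,j}Q^\circ_{ij}\,\partial_i\partial_j\mathbf F_s(x)\Big\|=o(1),\qquad\tfrac1d\operatorname{tr}(Q^\circ\nabla^2\boldsymbol\ell_s(x))=-\tfrac{2\alpha_s}d\operatorname{tr}(Q\mathbf X_s(x))+o(1).\tag{15}$$

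The proof is in Appendix B.

Fix $R$ with $R^2>K(0)/\mu^2+s_0+1$. A *step* of size $h\le\min(s,1)$ from $(x,s)$ is defined as follows. Put $J=D\mathbf F_s(x)$, choose a polynomial $P=p(J,J^T)$, draw a fresh $g\sim\mathcal N(0,I/d)$, and set
$$v=\frac{Pg}{\|Pg\|},\qquad x^+=x+\sqrt h\,v,\qquad s^+=s-h.$$
With $\mathfrak J=m+\mathfrak X_s$ and $\mathfrak p=p(\mathfrak J,\mathfrak J^*)$, define
$$\rho(m,s)^2=\frac{\mathfrak t(\mathfrak p^*\mathfrak J^*\mathfrak J\mathfrak p)}{\mathfrak t(\mathfrak p^*\mathfrak p)}.$$

**Lemma 11 (One step).** Let $s\le s_0$, and let $x$ be a random point, independent of $g$, with $\|x\|\le R$. Put $m=\mathbf m_s(x)$ and $\rho=\rho(m,s)$. Suppose $\mathfrak t(\mathfrak p^*\mathfrak p)$ is bounded away from zero. Then $\|x^+\|^2=\|x\|^2+h+o(1)$, and
$$\|\mathbf F_{s^+}(x^+)\|^2\le\|\mathbf F_s(x)\|^2+h\rho^2+Ch^{3/2}+o(1),\tag{16}$$
$$|\mathbf m_{s^+}(x^+)|\le(1+h\alpha_s)|m|+h\alpha_s\rho+Ch^{3/2}+o(1).\tag{17}$$
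The constant $C$ does not depend on $h$ or $p$.

*Proof.* Let $B=PP^T/\operatorname{tr}(PP^T)$. By (14), $\operatorname{tr}(PP^T)/d$ is bounded below with probability tending to one. Let $y$ and $A$ be a vector and a matrix of bounded norm, independent of $g$. Chebyshev's inequality gives
$$\langle y,v\rangle=o(1),\qquad\langle v,Av\rangle=\operatorname{tr}(BA)+o(1).\tag{18}$$
This proves the claim about $\|x^+\|$. Together with (14), it gives $\|Jv\|=\rho+o(1)$.

For $\mathbf G\in\{\mathbf F,\mathbf m\}$, Taylor's formula and the heat equation give, on the regular event,
$$\mathbf G_{s^+}(x^+)-\mathbf G_s(x)=\sqrt h\,D\mathbf G_s(x)v+\frac h2\Big(D^2\mathbf G_s(x)[v,v]-\frac{\Delta\mathbf G_s(x)}d\Big)+O(h^{3/2}).$$

For $\mathbf G=\mathbf F$, this increment has squared norm $h\rho^2+O(h^{3/2})+o(1)$. Its inner product with $\mathbf F_s(x)$ is $O(h^{3/2})+o(1)$, by (18) and the first part of (15). This proves (16).

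For $\mathbf G=\mathbf m$, (18) and the second part of (15) show that the increment is
$$-h\alpha_s\operatorname{tr}(B\mathbf X_s(x))+O(h^{3/2})+o(1).$$
Now $\operatorname{tr}(B\mathbf X_s(x))=\langle v,Jv\rangle-m+o(1)$ and $|\langle v,Jv\rangle|\le\rho+o(1)$. This proves (17). ∎

Comparing (13) with (17) shows why the algorithm works. Up to the error $\rho$, the center of the spectrum drifts no faster than the spectrum widens.

#### Choice of polynomial for Theorem 3(c)

Let $M$ bound $|\mathbf m_s(x)|$ on the regular event, for $\|x\|\le R$ and $s\le s_0$. Choose $L>\|m+\mathfrak X_s\|$ for all $|m|\le M$ and $s\le s_0$. Take
$$P=(I-J^TJ/L^2)^k.$$
For fixed $k$, the quantity $\mathfrak t(\mathfrak p^*\mathfrak p)$ is bounded below by compactness. Put $\chi(m,s)=(|m|-\mathfrak e_s)_+$. We claim that, for any $\theta>0$, some $k$ satisfies
$$\rho(m,s)<\chi(m,s)+\theta\qquad\text{for all }|m|\le M,\ s\le s_0.\tag{19}$$

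Indeed, $\rho^2$ is the mean of the spectral law of $\mathfrak J^*\mathfrak J$, reweighted by $(1-t/L^2)^{2k}$. As $k\to\infty$ it decreases to the bottom of the spectrum. There is $m'\in[-\mathfrak e_s,\mathfrak e_s]$ with $|m-m'|=\chi$, and $m'+\mathfrak X_s$ is not invertible. In a finite von Neumann algebra, a noninvertible element is not bounded below. So the bottom of the spectrum is at most $\chi^2$.

The sets on which (19) holds are open, increase with $k$ and cover the compact parameter set. This proves the claim.

Run phase one until the bound on the residual in Lemma 9 is at most $\theta$. As the number of iterations grows, the limiting value of $\mathbf m_{s_0}$ tends to $-\mu-\kappa_{s_0}/\mu=-\mathfrak e_{s_0}$. So we may also arrange $\chi\le\theta+o(1)$.

Now choose $h$ with $s_0/h$ an integer, and take $s_0/h$ steps. By Lemma 11, the iterates stay in the ball of radius $R$ with probability tending to one. By (13), $\mathfrak e_{s-h}\ge(1+h\alpha_s)\mathfrak e_s-Ch^2$. Hence (17) and (19) give
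$$\chi^+\le(1+Ch)\chi+Ch\theta+Ch^{3/2}+o(1).$$
The discrete Gronwall inequality yields $\chi\le C(\theta+\sqrt h)+o(1)$ throughout. Summing (16), the final point satisfies
$$\|\mathbf F(X)\|^2\le C(\theta^2+\sqrt h)+o(1).$$
Since $C$ does not depend on $\theta$, $k$ or $h$, this can be made arbitrarily small.

#### Choice of polynomial for Theorem 5

Here $\mathbf m_s=-\mu$ and $\mathfrak X_s$ is circular, so the powers $(\mathfrak X_s/\sigma_s)^j$ are orthonormal with respect to $\mathfrak t$. Take
$$P=\sum_{j=0}^{k-1}\Big(\frac{J+\mu I}{\sigma_s}\Big)^j,$$
which involves no transposes. Then $\mathfrak t(\mathfrak p^*\mathfrak p)=k$, and
$$\rho^2=\frac{\mu^2+(k-1)(\sigma_s-\mu)^2+\sigma_s^2}k.$$
Summing (16) gives a Riemann sum for $\epsilon_*^2$:
$$\|\mathbf F(X)\|^2\le\epsilon_*^2+C(\theta^2+1/k+\sqrt h)+o(1).$$

#### Implementation with queries to $\mathbf F$

Both algorithms make a fixed number of calls to $\mathbf F_s(x)$, $D\mathbf F_s(x)v$ and, in the first case, $D\mathbf F_s(x)^Tv$. Their arguments are bounded with probability tending to one.

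Replace each call by the average of $n_0$ corresponding queries to $\mathbf F$ at independent points $x+\sqrt s\,g_i$. Condition on the past and on a field in the regular event. The error has mean square at most $C/n_0$. By the Gaussian Poincaré inequality, its norm has variance $O(1/d)$. So the error is at most $C/\sqrt{n_0}+o(1)$.

On the regular event, all operations of the algorithm are Lipschitz near the exact run, with constants independent of $d$ and $n_0$. This includes the normalization, because $\|Pg\|$ is bounded below with probability tending to one. Couple the two runs through the same vectors $g$. By induction over the calls, their outputs differ by at most $C'/\sqrt{n_0}+o(1)$. A large constant $n_0$ therefore suffices. The remaining work is a fixed number of vector operations.

Finally, use finite differences with increment $1/d$. Two evaluations give $D\mathbf F(x)v$ up to an error $O(1/d)$. With $d+1$ evaluations we obtain each coordinate of $D\mathbf F(x)^Tv$ up to $O(1/d)$, and thus the vector up to $O(d^{-1/2})$. This proves Theorem 3(c) and completes Theorem 5.

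If $\tau=1$, the Jacobian is symmetric, so an adjoint query costs only two evaluations. Together with Lemma 9, this proves Theorem 3(a). Corollary 4 follows. ∎

## 5 Outlook

Our results concern a fixed accuracy. We have not tracked the dependence on $\epsilon$, and we do not claim that the points found are stable or close to exact equilibria. Three questions remain open.

1. What is the optimal residual of forward algorithms for $0<\tau<1$? Theorem 3 shows that it is positive exactly when $\sigma>\mu$.
2. Can adjoint queries find *stable* equilibria of a non-gradient field when $\sigma>\mu$?
3. What is the corresponding dichotomy for non-stationary isotropic fields?

## Appendix A: Proof of Lemma 6

Consider a stationary isotropic function with kernel $C/d$. At a single point, the covariance of two partial derivatives of order $j$ is $|C^{(j)}(0)|/d$ times a sum of products of Kronecker deltas, taken over all pairings of the $2j$ indices.

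Hence, for $j\le6$ and unit vectors $v_i$, the processes
$$D^j\mathbf f(x)[v_1,\dots,v_j],\qquad\langle v_0,D^j\mathbf w(x)[v_1,\dots,v_j]\rangle$$
have variance at most $C/d$. The same formula at order $j+1$ shows that their canonical metrics are at most $C/\sqrt d$ times the Euclidean distance of the parameters.

By the Sudakov–Fernique inequality, their expected suprema over $x$ in a unit ball are at most a constant $C_0$. By the Borell–TIS inequality, the suprema exceed $C_0+t$ with probability at most $e^{-cdt^2}$. Cover the ball of radius $2^i$ by $(3\cdot2^i)^d$ unit balls, take $t=C\sqrt{i+1}$, and sum over $i\ge0$. ∎

## Appendix B: Proof of Lemma 10

On the regular event, $\|\mathbf X_s(x)\|\le M'$ for $\|x\|\le R$. All quantities in (14) and (15) are then Lipschitz in $(x,m)$, with constants independent of $d$. A net of fixed mesh has $e^{O(d)}$ points. It therefore suffices to fix $(x,m)$ and $t>0$ and to show that, on $\{\|\mathbf X_s(x)\|\le M'\}$, each error exceeds $t$ with probability at most $e^{-cd^2}$ for large $d$.

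**Proof of (14).** On $\{\|X\|\le M'\}$, the map $X\mapsto\operatorname{tr}Q/d$ is $C/\sqrt d$-Lipschitz in the Frobenius norm. Extend it to all matrices with the same constant. The covariance operator of $\mathbf X_s(x)$ is bounded by $C/d$. So the extension concentrates around its median with tails $2e^{-ct^2d^2}$. By convergence in $*$-moments, the median tends to the claimed limit.

**First part of (15).** The covariances of $\mathbf f_s$ and $\mathbf w_s$ are even in $x-y$. Hence $D^2\mathbf F_s(x)$ is independent of $\mathbf X_s(x)$.

For a traceless symmetric matrix $A$ and a unit vector $y$, the pairing formula gives
$$\mathsf{Var}\Big\langle y,\sum_{i,j}A_{ij}\partial_i\partial_j\mathbf F_s(x)\Big\rangle\le\frac Cd\|A\|_F^2,$$
because the pairings containing a factor $\operatorname{tr}A$ vanish. Condition on $\mathbf X_s(x)$ and take $A=Q^\circ/d$. The variance is then $O(d^{-2})$. A union bound over a net of unit vectors $y$ proves the claim.

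**Second part of (15).** Let $\widetilde C_f,\widetilde C_w$ be the kernels of the smoothed functions. The cross-covariance of $\mathbf f_s$ and $\boldsymbol\ell_s$ has kernel $\widetilde C_f'(u)+\frac{2u}d\widetilde C_f''(u)$. For traceless symmetric $A,A'$, the pairing formula gives
$$\begin{aligned}d\,\mathsf{Cov}\big(\operatorname{tr}(A\mathbf X_s),\operatorname{tr}(A'\mathbf X_s)\big)&=\big(2\widetilde C_f''(0)-\widetilde C_w'(0)\big)\operatorname{tr}(AA'),\\d\,\mathsf{Cov}\big(\operatorname{tr}(A\nabla^2\boldsymbol\ell_s),\operatorname{tr}(A'\mathbf X_s)\big)&=2(1+4/d)\,\widetilde C_f'''(0)\operatorname{tr}(AA').\end{aligned}$$
The trace and the antisymmetric part of $\mathbf X_s$ are independent of these variables.

Given $\mathbf X_s(x)$, the variable $\operatorname{tr}(A\nabla^2\boldsymbol\ell_s(x))$ is therefore Gaussian. Its variance is at most $C\|A\|_F^2/d$, and its mean is $\beta_d\operatorname{tr}(A\mathbf X_s(x))$, where
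$$\beta_d\to\frac{2\kappa_s'}{\sigma_s^2+\kappa_s}=-2\alpha_s.$$
Take $A=Q^\circ/d$, so that the variance is $O(d^{-2})$. Finally, (14) gives $\operatorname{tr}\mathbf X_s(x)/d=o(1)$ uniformly in $x$, which allows us to replace $Q^\circ$ by $Q$ in the mean. ∎
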